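\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{palatino}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{How Fast Can a Gaussian Mixture with a Fixed Mixing Distribution Acquire Modes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ take values in $[-1,1]$, let $Z$ be an independent standard Gaussian, and let $\M_X(A)$ be the number of modes of the density of $AX+Z$. If $X$ may depend on $A$, the largest possible number of modes is known to be $\Theta(A^2)$. We show that no fixed $X$ attains this order, and we determine the rates that can be attained. For a non-decreasing function $G$, there is an $X$ with $\M_X(A)\ge G(A)$ for all large $A$ if and only if $\int^\infty G(A)A^{-3}\,dA<\infty$. This follows from an inequality for Silverman's critical bandwidths: their $\ell^2$ norm is at most a universal constant times the diameter of the support. Conversely, every non-increasing sequence of small enough $\ell^2$ norm is dominated by the critical bandwidths of a discrete distribution on $[-1,1]$. The proof also shows that, for the heat equation started from a non-zero finite signed measure, the number of zeros in a bounded interval is integrable in time down to time zero.
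\end{abstract}

\maketitle

\section{Introduction}

Consider the Gaussian channel $Y=AX+Z$, in which the input $X$ takes values in $[-1,1]$, the gain $A$ is positive, and the noise $Z\sim\mathcal N(0,1)$ is independent of $X$. The density of $Y$ is a mixture of unit-variance Gaussians with means in $[-A,A]$. Let $\M_X(A)$ be its number of modes (local maxima). Dytso, Yagli, Poor and Shamai \cite{DYPS} used this count to bound the number of mass points of the capacity-achieving input, and showed that
\[
\mathsf m(A):=\max_X \M_X(A)
\]
is $O(A^2)$ as $A\to\infty$. Polyanskiy and Wu \cite{PW} found the same bound in their work on nonparametric maximum likelihood. Kashyap and Krishnapur \cite{KK} proved that it has the right order, by taking $X$ to be uniform on a lattice of order $A^2$ points. An example with a sinusoidal density appears in \cite{PW}.

In both examples the input is tuned to the gain. If the lattice of \cite{KK} is held fixed and $A$ is increased, the number of modes saturates at the number of lattice points. One might hope to superpose lattices of all mesh sizes, and so obtain a single input that produces order $A^2$ modes at every gain. Is there such an input? If not, how fast can $\M_X(A)$ grow? We have not found these questions in the literature. They have the following answer.

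\begin{proposition}\label{prop:test}
Let $G:[1,\infty)\to[0,\infty)$ be non-decreasing. There is a random variable $X$ with values in $[-1,1]$ such that $\M_X(A)\ge G(A)$ for all large $A$ if and only if
\[
\int_1^\infty \frac{G(A)}{A^3}\,dA<\infty .
\]
When the integral converges, $X$ can be taken to be discrete. Moreover, $\M_X(A)=o(A^2)$ for every fixed $X$.
\end{proposition}

For example, a fixed input can sustain $A^2/(\log A)^{1+\epsilon}$ modes for any $\epsilon>0$, but it cannot sustain $A^2/\log A$.

Behind this test is a pair of non-asymptotic statements, which are best expressed by varying the noise in place of the gain. Let $\phi_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$. For a compactly supported probability measure $\mu$, let $\N_\mu(t)$ be the number of modes of $\mu*\phi_t$. Thus $\M_X(A)=\N_\mu(A^{-2})$ when $X\sim\mu$. The function $(\mu*\phi_t)'$ is real-analytic, positive to the left of the support and negative to its right, so it changes sign exactly $2\N_\mu(t)-1$ times. Gaussian convolution does not increase the number of sign changes \cite{Karlin}. Hence $\N_\mu$ is non-increasing, as Silverman \cite{Sil} observed. His \emph{critical bandwidths} are
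\[
\sigma_k(\mu)=\sup\{\sigma>0:\ \N_\mu(\sigma^2)>k\},\qquad k\ge1,
\]
with $\sup\emptyset=0$. The numbers $\sigma_k^2$ are the times at which modes disappear under the heat flow, and their sum is
\begin{equation}\label{eq:layer}
\sum_{k\ge1}\sigma_k(\mu)^2=\int_0^\infty\bigl(\N_\mu(t)-1\bigr)\,dt=2\int_0^\infty\frac{\M_X(A)-1}{A^3}\,dA .
\end{equation}
In this language, the results of \cite{DYPS,KK,PW} say that the supremum of $\sigma_k^2$ over measures on $[-1,1]$ is of order $1/k$. These suprema have a divergent sum. Nevertheless, the sum for any one measure is uniformly bounded.

\begin{proposition}\label{prop:upper}
There is an absolute constant $C$ such that $\sum_{k\ge1}\sigma_k(\mu)^2\le C$ for every probability measure $\mu$ on $[-1,1]$.
\end{proposition}

Apart from the value of the constant, nothing else limits the size of the critical bandwidths.

\begin{proposition}\label{prop:lower}
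Let $h_1\ge h_2\ge\dots\ge0$ satisfy $\sum_k h_k^2\le10^{-8}$. There is a discrete probability measure $\mu$ on $[-1,1]$ such that $\N_\mu(h_k^2)>k$ whenever $h_k>0$. If only finitely many $h_k$ are positive, $\mu$ can be taken to be uniform on a finite set.
\end{proposition}

By scaling, suppose that we require more than $k$ modes at bandwidth $h_k$, simultaneously for all $k$ with $h_k>0$. Then the length of support that is necessary and sufficient is $\|h\|_{\ell^2}$, up to absolute constant factors. The special case $h=(1,\dots,1,0,0,\dots)$ is the statement $\mathsf m(A)=\Theta(A^2)$. Proposition~\ref{prop:upper} also shows that the tuning in \cite{KK,PW} is unavoidable: by \eqref{eq:layer}, any one input satisfies $\M_X(A)-1\ge\epsilon A^2$ at no more than $O(1/\epsilon)$ of the gains $A=1,2,4,8,\dots$.

We deduce Proposition~\ref{prop:upper} from a result on the heat equation that does not involve positivity. Write $\HH=\{t\in\C:\Re t>0\}$.

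\begin{proposition}\label{prop:heat}
Let $J$ be a bounded open interval, let $0\le\beta\le\frac32$, and let $u$ be a smooth real solution of $u_t=\frac12u_{xx}$ on $J\times(0,\infty)$. Suppose that, for each $x\in J$, the function $t\mapsto t^\beta u(x,t)$ extends holomorphically to $\HH$ with modulus at most $1$. If $\mathsf Z(t)$ is the number of zeros of $u(\cdot,t)$ in $J$, then
\[
\int_0^1\mathsf Z(t)\,dt\le 1+C\int_J\Bigl(1+\log\frac1{|u(x,1)|}\Bigr)^{1/2}dx ,
\]
where $C$ is an absolute constant.
\end{proposition}

This applies with $\beta=\frac12$ to $u=g*\phi_t$, for any signed measure $g$ on $\R$ of total variation $1$. The right-hand side is then finite, because $u(\cdot,1)$ is a non-zero entire function. The solutions $e^{-\omega^2t/2}\cos\omega x$ with large $\omega$ show that the exponent $\frac12$ cannot be lowered.

\begin{remark}
The earlier estimates that we know treat one bandwidth at a time. Besides \cite{DYPS,KK,PW}, there are bounds on the number of modes in terms of the number of components and the dimension \cite{AEH,AR,Ng}, and on the expected number of modes of a kernel density estimator built from Gaussian data \cite{GRS}. For parabolic equations, Angenent \cite{Ang} proved that the zeros are discrete at positive times and that their number does not increase. Bounds on the nodal set in a given time slice are proved in \cite{Lin,ABG,HJ}, for much more general equations than ours. The hypothesis on complex times in Proposition~\ref{prop:heat} is what allows us to sum over all time scales; see Section~\ref{sec:remark}.
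\end{remark}

\subsection*{\emph{A sketch of the proofs.}}
The upper bounds in \cite{DYPS,PW} come from continuing $u$ analytically in $x$. We continue it in $t$. For fixed $x$, the function $d=-\log|t^\beta u|$ is positive and superharmonic on $\HH$, so it is the potential of a positive measure. If the part of this measure near the origin has mass $\alpha$ and dominates the rest at time $t$, then $d\approx\alpha/t$. In that case $|u|$ is increasing in time at a definite rate, and so, by the heat equation, it is convex in $x$. We call such points regular.

A function cannot have convex modulus all the way from one zero to the next. Lemma~\ref{lem:space} makes this quantitative: between any two zeros, the irregular points carry at least a fixed amount of a certain weight. Lemma~\ref{lem:time} bounds the total weight of the irregular points on each line $x=\text{const}$, because each part of the representing measure can spoil essentially only one time scale. Proposition~\ref{prop:heat} follows by interchanging the two integrations. The details are in Section~\ref{sec:upper}.

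For Proposition~\ref{prop:lower}, we perturb a uniform density on a sequence of short lattices that accumulate at a point. The $j$th lattice has spacing $t_j=8^{-j}$ and length $n_jt_j$. At time $t_j$ it creates $n_j$ critical points, at a distance of order $1$ from itself. The room needed is $\sum_j n_jt_j$, which is a discrete form of the integral in \eqref{eq:layer}. This is the mechanism behind the classical M\"untz--Blaschke condition for the real zeros of a Laplace transform. The construction is in Section~\ref{sec:lower}.

Throughout, $C$ denotes an absolute constant that may change from line to line, and $|S|$ is the Lebesgue measure of a set $S\subset\R$.

\section{Proof of Proposition~\ref{prop:heat} and Proposition~\ref{prop:upper}}\label{sec:upper}

Let $u$ be as in Proposition~\ref{prop:heat}. Multiplying $u$ by $e^{-50}$ affects only the constant in the conclusion. So we assume that $F_x(t):=t^\beta u(x,t)$ satisfies $|F_x|\le e^{-50}$ on $\HH$. At points of $J\times(0,\infty)$ where $u\ne0$, define
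\[
d(x,t)=\log\frac1{|F_x(t)|}\ge50,\qquad
W(x,t)=\max\Biggl\{\frac{d}{t},\ \max_{1\le k\le d}\Bigl|\frac{\partial_x^{2k}u}{u}\Bigr|^{1/k}\Biggr\},
\]
where $k$ runs over integers. Call such a point \emph{regular} if
\begin{equation}\label{eq:regular}
W\le\frac{200\,d}{t}\qquad\text{and}\qquad\frac{u_{xx}}{u}\ge\frac dt .
\end{equation}
Let $\mathcal I$ be the Borel set of points where $u\neq0$ and \eqref{eq:regular} fails. We will repeatedly use the identity $\partial_x^{2k}u=2^k\partial_t^ku$.

The proof of the first lemma combines the square-root barrier familiar from Hardy's inequality with the iteration on even derivatives used in Lidstone interpolation.

\begin{lemma}\label{lem:space}
If $a<b$ are consecutive zeros of $u(\cdot,t)$ in $J$, then
\[
\int_a^b\sqrt{W(x,t)}\,\one_{\mathcal I}(x,t)\,dx\ge10^{-3}.
\]
\end{lemma}

\begin{proof}
Fix $t$ and put $v(x)=F_x(t)$. We may assume that $v>0$ on $(a,b)$. Cauchy's estimate for $u(x,\cdot)$ on the circle of radius $t/2$ about $t$ gives
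\begin{equation}\label{eq:crude}
|v^{(2k)}(x)|\le 2^\beta e^{-50}\,k!\,(4/t)^k\le(4k/t)^k,\qquad k\ge1 .
\end{equation}

Let $\omega(x)=\sqrt{(x-a)(b-x)}$. The ratio $v/\omega$ tends to $0$ at $a$ and $b$, so it attains its maximum at some $z\in(a,b)$. Put
\[
\rho=\min(z-a,b-z),\qquad B=\max_{|x-z|\le\rho}v(x),\qquad D=\log\frac1B\ge50,\qquad m=\lfloor D\rfloor .
\]
Since $\omega(x)\le\sqrt2\,\omega(z)$ for $|x-z|\le\rho$, we have $v(z)\ge B/2$. A multiple of $\omega$ touches $v$ from above at $z$, so
\begin{equation}\label{eq:concave}
v''(z)\le v(z)\frac{\omega''(z)}{\omega(z)}=-\frac{v(z)}4\Bigl(\frac1{z-a}+\frac1{b-z}\Bigr)^2\le-\frac{B}{8\rho^2}.
\end{equation}

Let $\Omega\ge200D/t$. Say that $x\in(z-\rho,z+\rho)$ is \emph{$\Omega$-tame} if $|v^{(2k)}(x)|\le\Omega^kB$ for $1\le k\le m$. On this interval $d\ge D$. Hence every point with $W\le\Omega$ is $\Omega$-tame. Every regular point is also $\Omega$-tame: the function $y^ke^{-y}$ decreases for $y\ge k$, so at such a point
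\[
|v^{(2k)}|\le(200d/t)^ke^{-d}\le(200D/t)^ke^{-D}\le\Omega^kB,\qquad 1\le k\le m .
\]

Suppose that $h\le\rho$, that $h^2\Omega\le1$, and that there are $\Omega$-tame points $x_0\in(z-h,z)$ and $x_1\in(z,z+h)$. We claim that
\begin{equation}\label{eq:tame}
S_k:=\max_{[x_0,x_1]}|v^{(2k)}|\le2\Omega^kB,\qquad1\le k\le m .
\end{equation}
For $k=m$ this follows from \eqref{eq:crude}. Indeed $D\le2m$, so $S_m\le(4m/t)^me^DB\le(4e^2m/t)^mB\le\Omega^mB$. For smaller $k$, let $Lw$ denote the affine function that agrees with $w$ at $x_0$ and $x_1$. Then
\begin{equation}\label{eq:interp}
|w-Lw|\le\tfrac12h^2\max_{[x_0,x_1]}|w''|\quad\text{on }[x_0,x_1].
\end{equation}
Taking $w=v^{(2k)}$ gives $S_k\le\Omega^kB+S_{k+1}/(2\Omega)$, and \eqref{eq:tame} follows by downward induction. We now distinguish two cases.

\emph{Case 1: $\rho^2\le t/(4000D)$.} Take $h=\rho$ and $\Omega=1/(20\rho^2)\ge200D/t$. If there were $\Omega$-tame points on both sides of $z$, then \eqref{eq:tame} would give $|v''(z)|\le B/(10\rho^2)$, contrary to \eqref{eq:concave}. So on one of the intervals $(z-\rho,z)$ and $(z,z+\rho)$, every point is irregular and has $W>\Omega$. The integral is at least $\rho\sqrt\Omega=20^{-1/2}$.

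\emph{Case 2: $\rho^2>t/(4000D)$.} Take $\Omega=200D/t$ and $h^2=1/(4000\,\Omega)$, so that $h\le\rho$. Suppose there were regular points $x_0\in(z-h,z)$ and $x_1\in(z,z+h)$. At both of them $v''\ge(D/t)v$. Applying \eqref{eq:interp} to $v''$ and to $v$, and using \eqref{eq:tame}, we would get
\begin{align*}
v''(z)&\ge (Lv'')(z)-h^2\Omega^2B\ \ge\ \frac Dt\,(Lv)(z)-\frac{DB}{20t}\\
&\ge\frac Dt\bigl(v(z)-h^2\Omega B\bigr)-\frac{DB}{20t}\ \ge\ \frac{DB}{t}\Bigl(\frac12-\frac1{4000}-\frac1{20}\Bigr)>0 .
\end{align*}
This again contradicts \eqref{eq:concave}. So one of the two intervals consists of irregular points. As $W\ge D/t$ there, the integral is at least $h\sqrt{D/t}=800000^{-1/2}>10^{-3}$.
\end{proof}

To estimate $W$ as a function of time, we need to know that a bounded holomorphic function behaves, near most points, like a function of small exponential type. The weak-type bound in the next proof is obtained by the classical argument for Kolmogorov's theorem on conjugate functions.

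\begin{lemma}\label{lem:type}
Let $g\not\equiv0$ be holomorphic on $\HH$ with $|g|\le1$, and let $E=\int_1^2\log(1/|g(t)|)\,dt$. There is a measurable $Q:[1,2]\to[0,\infty]$ with $|\{Q>\lambda\}|\le CE/\lambda$ for all $\lambda>0$, such that whenever $Q(t)<\infty$,
\[
\log\frac1{|g(t)|}\le Q(t)\qquad\text{and}\qquad|g(t+s)|\le|g(t)|\,e^{Q(t)|s|}\quad(s\in\C,\ |s|\le\tfrac12).
\]
\end{lemma}

\begin{proof}
Choose $t_0\in[1,2]$ with $|g(t_0)|\ge e^{-E}$. Let $\zeta_1,\dots,\zeta_m$ be the zeros of $g$, with multiplicity, in the domain $U=\{\Re\zeta>\frac14,\ |\zeta|<3\}$. Write
\[
g(t)=g_0(t)\prod_{j=1}^m\frac{t-\zeta_j}{t+\bar\zeta_j},
\]
so that $|g_0|\le1$ on $\HH$. At $t_0$, each factor of the product has squared modulus at most $\frac{24}{25}$. Hence $m\le50E$. The function $-\log|g_0|$ is non-negative and harmonic on $U$, and is at most $E$ at $t_0$. By Harnack's inequality, its gradient is at most $CE$ on the compact set $\Delta=\{t:\operatorname{dist}(t,[1,2])\le\frac12\}\subset U$. Thus $g=p\,g_1$, where $p(t)=\prod_j(t-\zeta_j)$ and $|g_1'/g_1|\le C_1E$ on $\Delta$ for an absolute constant $C_1$.

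Let $p_*$ be the monic polynomial with zeros $\Re\zeta_j-i|\Im\zeta_j|$, and let $w=ip_*'/p_*$. Then $\Re w\ge0$ in the upper half-plane. For real $t$, put
\[
w^*(t)=\sup\{|w(t+s)|:\ |\Re s|\le\Im s,\ s\ne0\}.
\]
Comparing the factors one at a time, and then integrating $p_*'/p_*$ along a segment, we find that if $w^*(t)<\infty$, then
\[
|p(t+s)|\le\bigl|p_*(t+\Re s+i|s|)\bigr|\le|p(t)|\,e^{\sqrt2\,|s|\,w^*(t)}\qquad(s\in\C).
\]
The function $q=\Re\frac{w}{w+\lambda}$ is non-negative and harmonic in the upper half-plane, and $y\,q(iy)\to m/\lambda$ as $y\to\infty$. It is therefore the Poisson integral of a positive measure of mass $\pi m/\lambda$. Also, $q\ge\frac12$ wherever $|w|\ge\lambda$. The non-tangential maximal function of the Poisson integral of a measure of mass $\kappa$ is at least $\frac12$ only on a set of measure at most $C\kappa$ \cite[Chapter~I]{Gar}. Hence $|\{w^*>\lambda\}|\le Cm/\lambda$.

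Now take $Q=\log(1/|g|)+C_1E+\sqrt2\,w^*$. The first two terms satisfy the required distributional bound by Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:time}
If $u(x,1)\ne0$, then
\[
\int_0^1\sqrt{W(x,t)}\,\one_{\mathcal I}(x,t)\,dt\le C\sqrt{d(x,1)} .
\]
\end{lemma}

\begin{proof}
We suppress $x$ from the notation. The canonical factorization of bounded holomorphic functions \cite[Chapter~II]{Gar} gives
\begin{equation}\label{eq:riesz}
\log\frac1{|F(t)|}=\gamma\Re t+\int K(t,\zeta)\,d\nu(\zeta),\qquad t\in\HH .
\end{equation}
Here $\gamma\ge0$, and $\nu$ consists of a positive measure on the imaginary axis together with a mass $2\Re\zeta$ at each zero $\zeta$ of $F$, counted with multiplicity. The kernel is
\[
K(t,\zeta)=\Re\frac1{t-\zeta}\quad(\Re\zeta=0),\qquad
K(t,\zeta)=\frac1{2\Re\zeta}\log\Bigl|\frac{t+\bar\zeta}{t-\zeta}\Bigr|\quad(\Re\zeta>0).
\]
For $|t|>|\zeta|$, the value $K(t,\zeta)$ is the average of $\Re\frac1{t-w}$ over $w$ in the segment $[-\bar\zeta,\zeta]$. For real $t>0$, the identity $|t+\bar\zeta|^2=|t-\zeta|^2+4t\Re\zeta$ and the inequalities $\frac y{1+y}\le\log(1+y)\le y$ give
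\begin{equation}\label{eq:kernel}
\frac t{(t+|\zeta|)^2}\le K(t,\zeta)\le\frac t{|t-\zeta|^2}.
\end{equation}
It follows that, for $T>0$,
\begin{equation}\label{eq:kernelint}
\int_T^{2T}K(t,\zeta)\,dt\le C\min\bigl(1,T^2/|\zeta|^2\bigr).
\end{equation}
Indeed, \eqref{eq:kernel} suffices if $|\zeta|\ge4T$ or $\Re\zeta\le T/2$. In the remaining case, $K(t,\zeta)\le T^{-1}\log(6T/|t-\zeta|)$ on $[T,2T]$.

\smallskip
\emph{Step 1: splitting $F$ at one scale.} Fix $T\in\{\frac12,\frac14,\frac18,\dots\}$, and set
\[
\alpha_T=\nu\{|\zeta|\le T/10\},\qquad
\varepsilon_T=\gamma T^2+\int_{|\zeta|>T/10}\min\bigl(1,T^2/|\zeta|^2\bigr)\,d\nu(\zeta).
\]
Write $F=F_1F_2$, with both factors holomorphic and bounded by $1$ on $\HH$, so that $d_1=-\log|F_1|$ is the part of \eqref{eq:riesz} that comes from $|\zeta|\le T/10$. Put $d_2=-\log|F_2|$. By the averaging property of $K$, there is a positive measure $\tilde\nu$ of mass $\alpha_T$ on $\{|w|\le T/10\}$ such that, for $|t|>T/10$,
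\[
d_1(t)=\Re\int\frac{d\tilde\nu(w)}{t-w},\qquad\frac{F_1'(t)}{F_1(t)}=\int\frac{d\tilde\nu(w)}{(t-w)^2}.
\]
Consequently, for $t\in[T,2T]$ and complex $s$ with $|s|\le T/2$,
\begin{equation}\label{eq:near}
\frac89\,\frac{\alpha_T}t\le d_1(t)\le\frac{10}9\,\frac{\alpha_T}t,\qquad
-d_1'(t)\ge\frac34\,\frac{\alpha_T}{t^2},\qquad
\Bigl|\frac{F_1'}{F_1}(t+s)\Bigr|\le\frac{25}4\,\frac{\alpha_T}{T^2}\le\frac{15\,d(t)}T .
\end{equation}
By \eqref{eq:kernelint}, $\int_T^{2T}d_2\le C\varepsilon_T$. Lemma~\ref{lem:type}, applied to $F_2(T\,\cdot)$, gives a function $Q$ on $[T,2T]$ with
\begin{equation}\label{eq:weak}
|\{Q>\lambda\}|\le C\varepsilon_T/\lambda,
\end{equation}
such that, wherever $Q(t)$ is finite,
\begin{equation}\label{eq:far}
d_2(t)\le Q(t),\qquad|F_2(t+s)|\le|F_2(t)|\,e^{Q(t)|s|/T}\ \ (|s|\le T/2),\qquad|d_2'(t)|\le Q(t)/T .
\end{equation}
The last inequality follows from the middle one by letting $s\to0$ along the real axis from both sides.

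\smallskip
\emph{Step 2: locating the irregular points.} Let $t\in[T,2T]$ with $Q=Q(t)<\infty$. Write $d=d(t)$ and $\Xi=16d+Q$. On the disc of radius $T/2$ about $t$, the logarithmic derivative of $t^{-\beta}$ has modulus at most $3/T\le d/T$. So \eqref{eq:near} and \eqref{eq:far} give
\[
|u(t+s)|\le|u(t)|\,e^{\Xi|s|/T},\qquad|s|\le T/2 .
\]
For $1\le k\le d$, apply Cauchy's estimate on the circle $|s|=kT/\Xi\le T/16$. This yields $|\partial_t^ku/u|\le(e\,\Xi/T)^k$, and therefore
\begin{equation}\label{eq:W}
W\le\frac{2e\,\Xi}T\le\frac{11\,(16d+Q)}t .
\end{equation}
Suppose that $Q\le d/20$. Then $W\le200d/t$. Also $d_1\ge\frac{19}{20}d$, and since $d\ge50$,
\[
\frac t2\,\frac{u_{xx}}u=t\,\frac{u_t}u=-td_1'-td_2'-\beta\ \ge\ \frac34\cdot\frac9{10}\cdot\frac{19}{20}\,d-\frac d{10}-\frac32\ \ge\ \frac d2 .
\]
So the point is regular. It follows that at almost every irregular $t\in[T,2T]$ we have $Q>d/20$. By \eqref{eq:near} and \eqref{eq:W}, this implies
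\begin{equation}\label{eq:irregular}
Q>\frac{\alpha_T}{45T}\qquad\text{and}\qquad W\le\frac{CQ}T .
\end{equation}

Integrating \eqref{eq:weak} gives $\int_{\{Q>\lambda\}}\sqrt Q\le C\varepsilon_T/\sqrt\lambda$. If $\alpha_T\ge\varepsilon_T$, we use this with $\lambda=\alpha_T/(45T)$. Otherwise we take $\lambda=\varepsilon_T/T$ and bound the integral over $\{Q\le\lambda\}$ by $T\sqrt\lambda$. In both cases, \eqref{eq:irregular} leads to
\begin{equation}\label{eq:onescale}
\int_T^{2T}\sqrt W\,\one_{\mathcal I}\,dt\le\frac{C\,\varepsilon_T}{\sqrt{\alpha_T+\varepsilon_T}} .
\end{equation}
Here $\varepsilon_T>0$, since otherwise $d(t)=d_1(t)$ would tend to $0$ as $t\to\infty$.

\smallskip
\emph{Step 3: summing over scales.} Let $V_T=\varepsilon_T+\varepsilon_{T/2}+\varepsilon_{T/4}+\cdots$. For fixed $\zeta$, the sum of $\min(1,T'^2/|\zeta|^2)$ over dyadic $T'\le T$ with $T'<10|\zeta|$ is at most $6\min(1,T^2/|\zeta|^2)$. Thus
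\[
V_T\le6\Bigl(\gamma T^2+\int\min\bigl(1,T^2/|\zeta|^2\bigr)\,d\nu\Bigr)=6(\alpha_T+\varepsilon_T).
\]
The right-hand side of \eqref{eq:onescale} is therefore at most
\[
C\,\frac{V_T-V_{T/2}}{\sqrt{V_T}}\le2C\Bigl(\sqrt{V_T}-\sqrt{V_{T/2}}\Bigr),
\]
and its sum over $T$ is at most $C\sqrt{V_{1/2}}$. Finally, by \eqref{eq:riesz} and the lower bound in \eqref{eq:kernel},
\[
V_{1/2}\le C\Bigl(\gamma+\int\frac{d\nu(\zeta)}{(1+|\zeta|)^2}\Bigr)\le C\,d(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:heat}]
We may assume that $u(x,1)\ne0$ for almost every $x$, as otherwise the right-hand side is infinite. For each $t$, the function $u(\cdot,t)$ is real-analytic. It is not identically zero, because then all time derivatives of $u$ would vanish at time $t$, and every $F_x$ would be zero. So its zeros are isolated in $J$, and Lemma~\ref{lem:space} gives
\[
\mathsf Z(t)\le1+10^3\int_J\sqrt{W(x,t)}\,\one_{\mathcal I}(x,t)\,dx .
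\]
Integrate over $t\in(0,1)$, interchange the integrals, and apply Lemma~\ref{lem:time}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By scaling, we may take $\mu$ to be supported in $[-\frac12,\frac12]$. Put $f_t=\mu*\phi_t$. Then $(\log f_t)''(x)=-t^{-1}+t^{-2}\mathrm{var}_{x,t}$, where $\mathrm{var}_{x,t}\le\frac14$ is the variance of the probability measure proportional to $\phi_t(x-s)\,d\mu(s)$. So $\N_\mu(t)=1$ for $t\ge1$, and $(\log f_1)''\le-\frac34$.

Let $J=(-1,1)$, which contains all the modes, and let $u(x,t)=f_t'(x)$. For $x\in J$, the function
\[
t^{3/2}u(x,t)=\frac1{\sqrt{2\pi}}\int(s-x)\,e^{-(x-s)^2/2t}\,d\mu(s)
\]
is holomorphic and bounded by $1$ on $\HH$. If $x_*$ is the mode of $f_1$, then on $J$,
\[
|u(x,1)|=f_1(x)\,|(\log f_1)'(x)|\ge\tfrac34\,\phi_1(\tfrac32)\,|x-x_*| .
\]
Proposition~\ref{prop:heat} now gives $\int_0^1\N_\mu(t)\,dt\le\int_0^1\mathsf Z(t)\,dt\le C$. The result follows from \eqref{eq:layer}.
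\end{proof}

\section{Proof of Proposition~\ref{prop:lower} and Proposition~\ref{prop:test}}\label{sec:lower}

We first construct a mixing density. We keep track of the size of the oscillations, so that we can pass to a discrete measure afterwards. Recall that if $(\mu*\phi_t)'$ alternates in sign at $2k+1$ points, then $2\N_\mu(t)-1\ge2k$, and so $\N_\mu(t)>k$.

\begin{lemma}\label{lem:construct}
Let $h_1\ge h_2\ge\dots\ge0$ satisfy $0<\sum_kh_k^2\le10^{-4}$. There is a probability density $\varpi$ on $[-5,5]$ with the following property. For each $k$ with $h_k>0$, there are a time $t\in[h_k^2,10^{-3}]$ and $2k+1$ points of $[-2,0]$ at which $(\varpi*\phi_t)'$ alternates in sign and has modulus greater than $e^{-3/t}$.
\end{lemma}

\begin{proof}
Let $t_j=8^{-j}$ and $n_j=2\,\#\{k:h_k^2>t_{j+1}\}$. We use only the indices $j\ge j_0$, where $j_0$ is the first index with $n_j>0$. The $n_j$ are non-decreasing and at least $2$, we have $t_j<8h_1^2<10^{-3}$, and
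\begin{equation}\label{eq:budget}
\sum_jn_jt_j=2\sum_k\ \sum_{j:\,t_j<8h_k^2}t_j\le\frac{128}7\sum_kh_k^2\le\frac1{500}.
\end{equation}
If $t_{j+1}<h_k^2\le t_j$, then $n_j\ge2k$. So it is enough to produce $n_j+1$ suitable points at time $t_j$, for every $j$.

Define
\[
a_j=48\sum_{i>j}n_it_i,\qquad b_j=\exp\Bigl(-18\sum_{i\le j}n_i\Bigr),\qquad s_{j,r}=a_j+rt_j\quad(0\le r\le n_j).
\]
By \eqref{eq:budget}, all the $s_{j,r}$ lie in $[0,\frac1{10}]$. Let $T_n$ be the Chebyshev polynomial of degree $n$, and write
\[
p_j(y)=T_{n_j}(8y-3)=\sum_{r=0}^{n_j}c_{j,r}\,y^r .
\]
This polynomial takes the values $\pm1$ alternately at $n_j+1$ points of $[\frac14,\frac12]$. The recurrence $T_{n+1}(y)=2yT_n(y)-T_{n-1}(y)$ gives $\sum_r|c_{j,r}|\le23^{n_j}$. Consider the signed measures
\[
g_j=b_j\sum_{r=0}^{n_j}c_{j,r}\exp\Bigl(\frac{s_{j,r}^2-a_j^2}{2t_j}\Bigr)\delta_{s_{j,r}},\qquad g=\sum_jg_j .
\]
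The exponent equals $r(s_{j,r}+a_j)/2\le n_j/10$. So the total variations satisfy $\|g_j\|\le b_je^{4n_j}$ and $\|g\|\le\sum_{m\ge1}e^{-28m}<\frac12$. Let
\[
\varpi(s)=\kappa^{-1}\bigl(1+g((-\infty,s])\bigr)\one_{[-5,5]}(s),
\]
where $\kappa\le15$ is the normalizing constant. In the sense of distributions, $\kappa\varpi'=g+\delta_{-5}-(1+g(\R))\,\delta_5$.

Fix $j$ and $\xi\in[\log2,\log4]\subset[\frac12,\frac32]$, and put $\psi(s)=\frac12(\xi+s)^2$. Then
\begin{equation}\label{eq:derivative}
\Bigl|\kappa\sqrt{2\pi t_j}\,(\varpi*\phi_{t_j})'(-\xi)-\sum_l\int e^{-\psi/t_j}\,dg_l\Bigr|\le3e^{-6/t_j},
\end{equation}
where the error comes from the masses at $\pm5$. The term $l=j$ is exactly
\[
R\,p_j(e^{-\xi}),\qquad\text{where }R=b_je^{-\psi(a_j)/t_j}.
\]
By \eqref{eq:budget}, $b_j\ge e^{-18/(500t_j)}$. Also $\psi(a_j)\le1.28$. Hence $R\ge e^{-2/t_j}$.

For $l\ne j$, let $\Sigma$ be the sum of the $n_i$ over $\min(j,l)<i\le\max(j,l)$. Then $\Sigma\ge n_l$ and $\Sigma\ge2|j-l|$. On $[0,\frac1{10}]$ we have $\frac12\le\psi'\le2$. In particular $\psi$ is increasing there, so
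\[
\frac1R\Bigl|\int e^{-\psi/t_j}\,dg_l\Bigr|\le\exp\Bigl(4\Sigma+\log\frac{b_l}{b_j}+\frac{\psi(a_j)-\psi(a_l)}{t_j}\Bigr).
\]
If $l>j$, then $0\le a_j-a_l\le6t_j\Sigma$, and the exponent is at most $(4-18+12)\Sigma=-2\Sigma$. If $l<j$, then $a_l-a_j\ge48t_j\Sigma$, and the exponent is at most $(4+18-24)\Sigma=-2\Sigma$. The terms with $l\ne j$ therefore add up to at most $2R\sum_{m\ge1}e^{-4m}<R/4$ in modulus. The error in \eqref{eq:derivative} is also less than $R/4$.

At each of the $n_j+1$ values of $\xi$ with $p_j(e^{-\xi})=\pm1$, it follows that $(\varpi*\phi_{t_j})'(-\xi)$ has the sign of $p_j(e^{-\xi})$. Its modulus there is at least $R/30>e^{-3/t_j}$.
\end{proof}

If only finitely many $h_k$ are positive, the conclusion of Lemma~\ref{lem:construct} consists of finitely many strict inequalities for integrals of bounded continuous functions. They remain true when $\varpi$ is replaced by the uniform distribution on a fine enough finite set of its equally spaced quantiles.

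\begin{proof}[Proof of Proposition~\ref{prop:lower}]
There is nothing to prove if $h_1=0$. If finitely many $h_k$ are positive, apply the preceding observation to the sequence $(100h_k)$, shrink the resulting measure by a factor of $100$, and use the monotonicity of $\N_\mu$.

Now suppose that all $h_k$ are positive. By dominated convergence, we can choose $0=k_0<k_1<k_2<\cdots$ so that
\[
\sum_k\min(h_k,h_{k_m+1})^2\le10^{-8}\,4^{-m},\qquad m\ge0 .
\]
Put $\ell_m=2^{-m}/100$. Apply Lemma~\ref{lem:construct} and the observation above to the finite sequence
\[
\ell_m^{-1}\min(h_k,h_{k_m+1}),\qquad1\le k\le k_{m+1}.
\]
This gives a finitely supported probability measure $\nu_m$ on $[-5,5]$. Let $\mu_m$ be its image under $s\mapsto\ell_m(s+40)$, and let
\[
\mu=\sum_{m\ge0}2^{-m-1}\mu_m .
\]
This is a discrete probability measure on $[0,1]$.

Given $k$, choose $m$ with $k_m<k\le k_{m+1}$. There are $t\in[h_k^2/\ell_m^2,10^{-3}]$ and $2k+1$ points of $[-2,0]$ at which $(\nu_m*\phi_t)'$ alternates in sign with modulus greater than $e^{-3/t}$. Let $\tilde\mu$ be the image of $2^{m+1}\mu$ under $s\mapsto s/\ell_m-40$. It is the sum of $\nu_m$ and the images of the other blocks. The blocks with index greater than $m$ have total mass $1$, and lie at distance at least $15$ from $[-2,0]$. The block with index $m-r$ has mass $2^r$, and lies at distance at least $35\cdot2^r-40\ge15\cdot2^r$. For $|y|\ge15$ and $t\le10^{-3}$ we have $|\phi_t'(y)|\le e^{-|y|/t}$. So on $[-2,0]$,
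\[
\bigl|(\tilde\mu*\phi_t)'-(\nu_m*\phi_t)'\bigr|\le e^{-15/t}+\sum_{r\ge1}2^re^{-15\cdot2^r/t}<e^{-3/t}.
\]
The alternation of signs therefore persists, and $\N_\mu(h_k^2)\ge\N_\mu(\ell_m^2t)>k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
By Proposition~\ref{prop:upper} and \eqref{eq:layer}, $\int_1^\infty\M_X(A)A^{-3}\,dA<\infty$ for every $X$. This proves that the condition is necessary. Since $\M_X$ is non-decreasing, it also gives
\[
\frac{\M_X(A)}{2A^2}\le\int_A^\infty\frac{\M_X(y)}{y^3}\,dy\longrightarrow0\qquad(A\to\infty).
\]

Conversely, suppose that the integral converges. For $k\ge1$, let $h_k^2$ be the length of the interval $\{t\in(0,1]:G(t^{-1/2})>k\}$. Then
\[
\sum_kh_k^2\le\int_0^1G(t^{-1/2})\,dt=2\int_1^\infty\frac{G(A)}{A^3}\,dA<\infty .
\]
Choose $\eta\in(0,1]$ with $\sum_k\min(h_k,\eta)^2\le10^{-8}$. Let $X\sim\mu$, where $\mu$ is given by Proposition~\ref{prop:lower} for the sequence $\min(h_k,\eta)$. Take $A\ge1/\eta$. If $G(A)\le1$, then trivially $\M_X(A)\ge G(A)$. Otherwise, let $k=\lceil G(A)\rceil-1\ge1$. Since $G(A)>k$, we have $1/A\le\min(h_k,\eta)$. Hence $\M_X(A)=\N_\mu(A^{-2})\ge k+1\ge G(A)$.
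\end{proof}

\section{A Concluding Remark}\label{sec:remark}

The half-plane in Proposition~\ref{prop:heat} cannot be replaced by a smaller sector. For small $\epsilon>0$, the function
\[
u(x,t)=\tfrac12\,t^{-1/2}\bigl(e^{-(x-i\epsilon)^2/2t}+e^{-(x+i\epsilon)^2/2t}\bigr)=t^{-1/2}e^{-(x^2-\epsilon^2)/2t}\cos(\epsilon x/t)
\]
solves the heat equation. It satisfies $|t^{1/2}u|\le1$ for $x\in(1,2)$ and $|\arg t|\le\frac\pi2-2\epsilon$. Yet it has about $\epsilon/(\pi t)$ zeros in $(1,2)$ at every small time, and this is not integrable. The integral test thus depends on the means of the Gaussians being real.

Our argument also depends on the dimension being one, since Lemma~\ref{lem:space} uses the heat equation to turn growth in time into convexity in space. In $\R^n$, an input with independent coordinates sustains $G(A)^n$ modes for every $G$ that passes the test of Proposition~\ref{prop:test}. We do not know whether, for $n\ge2$, a fixed input can sustain the $\Omega(A^{2n})$ modes that are obtained in \cite{KK} with an input tuned to $A$.

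\end{document}
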